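\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\parskip \medskipamount
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}

\title{On the uniqueness and classification of closed-loop equilibria\\ for linear control problems with higher-order moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

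\begin{document}
\maketitle

\begin{abstract}
We study time-inconsistent control of a scalar linear equation with deterministic coefficients, whose diffusion coefficient involves the control but not the state.
The objective is a nonnegative multiple of the terminal mean plus a $C^3$ function of time and of finitely many central moments.
Wang et al.\ (SIAM J. Control Optim. 63: 1560--1589, 2025) found one state-independent closed-loop Nash equilibrium control, assuming that an integral equation has a solution with a strict sign condition on $[0,T]$.
Under the same assumption, we determine all equilibrium outcomes in their class of Lipschitz feedback controls, which may be unbounded and degenerate.
The objective need not be concave, and no regularity of the value function is assumed.
If the equilibrium inequality is imposed at almost every initial pair, their control is the only equilibrium.
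If it is imposed only along the path, as in their definition, the outcomes form a one-parameter family: bear no risk until a deterministic time, and use their control afterwards.
For the first notion, we also show that their assumption is necessary for existence in two settings: when the objective is strictly averse to Gaussian risk, and, among locally bounded feedback controls, when the reward for risk never vanishes.
The results extend to smooth penalty functions of polynomial growth and, for bounded feedback controls, of exponential growth.
\end{abstract}

\noindent{\bf Keywords:} time-inconsistency, higher-order moment, closed-loop Nash equilibrium control, uniqueness, transport equation, degenerate parabolic equation

\noindent{\bf AMS2020 classification:} Primary: 93E20, 91G80; Secondary: 35K65, 49N90

\section{Introduction}

Dynamic programming breaks down when the objective function is non-linear in conditional expectations, because a plan that is best today may be rejected tomorrow.
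Since \citet{Strotz-1955}, such problems have been treated as games among the successive selves of the decision maker.
In continuous time, closed-loop equilibria are usually obtained from the extended Hamilton-Jacobi-Bellman (HJB) system of \citet{BKM-2017}, and open-loop equilibria from a flow of forward-backward equations as in \citet{HJZ-2017}.
The leading example is the mean-variance problem of \citet{BC-2010}.

The variance does not capture asymmetry or heavy tails.
This led \citet{WLBYW-2025} to develop a verification theorem and a maximum principle for objective functions with higher-order moments.
Their principal solvability result (Theorem 5.2 therein) concerns linear dynamics and
\begin{equation}\label{eq:moments}
J=\kappa\,\E_t[X_T]+\psi\Big(t,\E_t\big[(X_T-\E_t[X_T])^2\big],\ldots,\E_t\big[(X_T-\E_t[X_T])^n\big]\Big),\qquad \kappa\ge0 .
\end{equation}
If a scalar integral equation has a solution with a strict sign condition, which we call condition (H) below, then a deterministic function of time is a closed-loop Nash equilibrium control (CNEC).
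It makes $X_T$ Gaussian, and so it ignores the preferences on odd-order moments.

This result exhibits one equilibrium and does not exclude others.
An agent who likes skewness can create it by letting the exposure depend on the state, and one might expect such behaviour in some other equilibrium.
The literature closest to this question falls into three groups.
\begin{itemize}
\item For higher-order moments, \citet{WLW-2025} give a necessary and sufficient condition for open-loop equilibria, and \citet{Wang-2025} examines when the above CNEC is a strong equilibrium.
Uniqueness \emph{within the deterministic strategies} is treated by \citet[Theorem 5.4]{WLBYW-2025} and, for related preferences, by \citet{LWX-2024}.
\item \citet{Lindensjo-2019} shows that an equilibrium solves the extended HJB system, provided that it is regular. See also \citet{HJ-2021}.
\item Open-loop uniqueness for linear-quadratic problems is due to \citet{HJZ-2017}.
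For closed-loop problems with controlled diffusion, \citet{LP-2023} obtain local well-posedness.
\citet{LMW-2026a,LMW-2026b} obtain global uniqueness, under uniform ellipticity or structural conditions on the degeneracy, for bounded data, a compact control set and a cost that is linear in the law of the state.
\end{itemize}
These results do not settle the question for \eqref{eq:moments}.
Here the control set is unbounded, the feedback itself can switch off the noise, and the objective is non-linear in the law.
It may also be non-concave, as the mean-variance-skewness objective is.

We work throughout with the linear model of \citet[Section 5]{WLBYW-2025}, their class of Lipschitz feedback controls, and $\psi\in C^3$.
This is more local smoothness than they need, but we impose no growth, monotonicity or concavity on $\psi$.
Our contributions are the following.
\emph{Firstly}, under (H), their control is the only feedback that satisfies the equilibrium inequality at almost every initial pair. We call such a feedback a perfect CNEC (Theorem \ref{thm:main}(i)).
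Hence independence of the state and of the odd-order preferences is forced by this equilibrium property.
\emph{Secondly}, under (H) and their own definition, which tests the inequality only along the path, we find all equilibrium outcomes (Theorem \ref{thm:main}(ii) and (iii)).
They are indexed by a deterministic waiting time, and each has a Gaussian, possibly constant, terminal state.
\emph{Thirdly}, (H) is necessary for the existence of a perfect CNEC if the objective is strictly averse to Gaussian risk.
It is also necessary for the existence of a locally bounded one if the reward for risk never vanishes (Theorem \ref{thm:existence}).
In particular, a restriction that \citet{WLBYW-2025} adopt on technical grounds for the cosine penalty turns out to be the exact threshold for existence.
\emph{Finally}, all of this holds for a wider class of objective functions, including $C^8$ penalties for the deviation from the mean.
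Their derivatives may grow polynomially, or exponentially if the feedback controls are bounded.

The proof has three steps.
We show that the equilibrium value function, although only locally Lipschitz in the state, solves a first-order transport equation.
Comparing its characteristics with the mean of the state then bounds the exposure uniformly in the state and rules out partial degeneracy.
Two energy estimates force the feedback to be constant in the state.
The transport form of the Bellman equation is familiar in time-consistent portfolio choice; see \citet{MZ-2009}.
Energy estimates for degenerate equations with rough coefficients, and the commutator lemma behind them, are classical; see \citet{DL-1989} and \citet{LL-2008}.
The waiting equilibria rest on threats off the equilibrium path, a mechanism well known in game theory \citep{Selten-1975}.

Section \ref{sec:model} sets up the problem.
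Section \ref{sec:necessary} derives the necessary conditions, and Section \ref{sec:rigidity} proves state-independence.
Section \ref{sec:main} contains the main theorems and several particular cases.
Section \ref{sec:conclusion} concludes.

\section{Model and problem formulation}\label{sec:model}

Let $W$ be a one-dimensional Brownian motion on $[0,T]$ with its completed natural filtration. Consider
\begin{equation}\label{eq:original}
dX_s=(A_sX_s+B_su_s+C_s)\,ds+(D_su_s+F_s)\,dW_s,
\end{equation}
where $A,B,C,D,F$ are deterministic and continuous, and $D$ has no zero.
A Borel feedback $u(t,x)$ is \emph{admissible} if it is Lipschitz in $x$, uniformly in $t$, and $u(\cdot,0)\in L^2(0,T)$.
For \eqref{eq:original} this is the class in \citet[Definition 2.1]{WLBYW-2025}.

We remove $A$, $C$ and $F$ by a change of variables. Put $\lambda:=B/D$ and
\[
\Theta(t,x):=xe^{\int_t^TA_vdv}+\int_t^Te^{\int_s^TA_vdv}(C_s-\lambda_sF_s)\,ds,\qquad
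\pi\big(t,\Theta(t,x)\big):=e^{\int_t^TA_vdv}\big(D_tu(t,x)+F_t\big).
\]
The map $u\mapsto\pi$ is a bijection of the admissible class, and it preserves boundedness.
Since $\Theta(T,x)=x$, we may use $\Theta(s,X_s)$ as the state. Calling it $X$ again, we have
\begin{equation}\label{eq:SDE}
dX^{t,x}_s=\pi(s,X^{t,x}_s)(\lambda_s\,ds+dW_s),\qquad X^{t,x}_t=x .
\end{equation}
A constant control $u\equiv\zeta$ becomes the continuous function $\hat\zeta_s:=e^{\int_s^TA_vdv}(D_s\zeta+F_s)$.
We write $L$ for a Lipschitz constant of $\pi$, and we identify feedback controls that agree for a.e.\ $t$ and all $x$.

Let $\HH$ be a real separable Hilbert space. Our objective function is
\begin{equation}\label{eq:J}
J(t,x,\pi):=\Phi\big(t,\E[f(X^{t,x}_T)]\big).
\end{equation}
Fix $N\ge1$ and let either $\varpi(x)=(1+|x|)^N$ or $\varpi(x)=e^{N|x|}$.
\emph{In the second case only bounded feedback controls are admitted}, so that \eqref{eq:J} is defined.
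The following assumptions are in force throughout.
\begin{enumerate}
\item[(A1)] $f\in C^4(\R;\HH)$, and $f,f',\ldots,f^{(4)}$ are bounded by a multiple of $\varpi$.
\item[(A2)] $\Phi=\Phi(t,z)\in C^3([0,T]\times\HH)$, and its derivatives up to order three are bounded on bounded sets.
\item[(A3)] For some $\kappa\ge0$, we have $\Phi(t,\E[f(\xi+c)])=\Phi(t,\E[f(\xi)])+\kappa c$ for all $t$, all $c\in\R$ and all $\xi$ with $\E[\varpi(\xi)]<\infty$.
\end{enumerate}

\begin{example}\label{ex:class}
The objective \eqref{eq:moments} with $\psi\in C^3([0,T]\times\R^{n-1})$ corresponds to $\HH=\R^n$, $f(x)=(x,\ldots,x^n)$ and $\varpi(x)=(1+|x|)^n$, because central moments are polynomials in the raw moments.

More generally, consider $J=\kappa\E[X_T]+\psi(t,\E[S(X_T-\E[X_T])])$, where $\psi\in C^3$, $S\in C^8(\R;\R^k)$, and $S,\ldots,S^{(8)}$ are bounded by a multiple of $\varpi$.
Let $\HH_0$ be the Sobolev space with squared norm $\sum_{j\le4}\int|h^{(j)}(a)|^2e^{-a^2}da$. Take
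\[
\HH=\R\times\HH_0,\qquad f(x)=\big(x,S(x-\cdot)\big),\qquad \Phi(t,(a,h))=\kappa a+\psi(t,h(a)).
\]
Then (A1) follows from $\varpi(x-a)\le\varpi(x)\varpi(a)$, (A2) follows from the embedding $\HH_0\subset C^{3,1/2}_{loc}$, and (A3) is clear.
\end{example}

For $\zeta\in\R$, let $\pi^{t,\varepsilon,\zeta}(s,\cdot)$ equal $\hat\zeta_s$ for $s\in[t,t+\varepsilon)$ and $\pi(s,\cdot)$ otherwise.
The equilibrium inequality at $(t,x)$ is
\begin{equation}\label{eq:ineq}
\limsup_{\varepsilon\downarrow0}\frac1\varepsilon\big(J(t,x,\pi^{t,\varepsilon,\zeta})-J(t,x,\pi)\big)\le0 .
\end{equation}
The difference in \eqref{eq:ineq} is continuous in $(t,x,\varepsilon)$, so the set where \eqref{eq:ineq} holds is Borel.

\begin{definition}\label{def:CNEC}
Let $\pi$ be admissible and let $x_0$ be the initial state.
\begin{enumerate}
\item $\pi$ is a \emph{CNEC} if, for every $\zeta$, \eqref{eq:ineq} holds at $(t,X^{0,x_0}_t)$, $dt\otimes\PP$-a.e.
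\item $\pi$ is an \emph{equilibrium on} a Borel set $\cO\subset[0,T]\times\R$ if, for every $\zeta$, \eqref{eq:ineq} holds Lebesgue-a.e.\ on $\cO$.
It is a \emph{perfect CNEC} if it is an equilibrium on $[0,T]\times\R$.
\end{enumerate}
\end{definition}

\begin{remark}
The first notion is that of \citet[Definition 2.3]{WLBYW-2025}.
The second asks less than the definition of \citet{BKM-2017}, where every initial pair is tested.
Our uniqueness result therefore also applies to admissible feedback controls that are equilibria in their sense.
\end{remark}

Let us recall the known equilibrium. Let $G$ be a standard normal variable and set
\begin{equation}\label{eq:gamma}
g(t,y):=\Phi\big(t,\E[f(\sqrt yG)]\big),\qquad
\gamma(t,y):=-2g_y(t,y)=-\big\langle\Phi_z\big(t,\E[f(\sqrt yG)]\big),\E[f''(\sqrt yG)]\big\rangle .
\end{equation}
The function $\gamma$ measures the aversion to Gaussian risk. It is locally Lipschitz on $[0,T]\times[0,\infty)$.
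For a state-independent feedback $\bar p\in L^2(0,T)$, write $\bar y_t=\int_t^T\bar p_s^2ds$.
By (A3), $J(t,x,\bar p)=\kappa x+\kappa\int_t^T\lambda_s\bar p_sds+g(t,\bar y_t)$.
Hence, at every right Lebesgue point $t$ of $\bar p$ and $\bar p^2$,
\begin{equation}\label{eq:gaussian-spike}
\lim_{\varepsilon\downarrow0}\frac1\varepsilon\big(J(t,x,\bar p^{\,t,\varepsilon,\zeta})-J(t,x,\bar p)\big)
=\kappa\lambda_t(\hat\zeta_t-\bar p_t)-\frac12\gamma(t,\bar y_t)(\hat\zeta_t^2-\bar p_t^2).
\end{equation}
This leads to the system
\begin{equation}\label{eq:ODE}
y_t'=-p_t^2,\qquad p_t=\frac{\kappa\lambda_t}{\gamma(t,y_t)},\qquad \gamma(t,y_t)>0,\qquad y_T=0,
\end{equation}
which has at most one solution on any interval ending at $T$. The key condition is the following.
\begin{enumerate}
\item[(H)] The system \eqref{eq:ODE} has a solution on the closed interval $[0,T]$.
\end{enumerate}
Under (H), $p$ is continuous, and by \eqref{eq:gaussian-spike} it satisfies \eqref{eq:ineq} at every $(t,x)\in[0,T)\times\R$.
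For \eqref{eq:moments} this is Theorem 5.2 of \citet{WLBYW-2025}.
Their hypotheses are \eqref{eq:ODE} written for $\beta=p/D$, and their CNEC is $u=\beta_te^{-\int_t^TA_vdv}-F_t/D_t$.

\section{Necessary condition for CNEC: transport equation}\label{sec:necessary}

Fix an admissible $\pi$. The letter $K$ denotes constants that may change from line to line, and $\|\cdot\|_r$ is the $L^r(\PP)$-norm.
For $t\le\tau$, put $h=\tau-t$ and $\ell=\ell(t,x):=(\int_t^\tau\pi(s,x)^2ds)^{1/2}$.
The Burkholder-Davis-Gundy and Gronwall inequalities give, for $r\ge2$,
\begin{equation}\label{eq:estimates}
\begin{gathered}
\Big\|\sup_{t\le s\le\tau}|X^{t,x}_s-x|\Big\|_r\le K\ell,\qquad
\Big\|X^{t,x}_\tau-x-\int_t^\tau\pi(s,x)\,dW_s\Big\|_r\le K\sqrt h\,\ell,\\
\|X^{t,x'}_\tau-X^{t,x}_\tau-(x'-x)\|_r\le K\sqrt h\,|x'-x|,
\end{gathered}
\end{equation}
where $K$ depends only on $r$, $L$, $T$ and $\sup|\lambda|$.
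Moreover, $\|\varpi(X^{t,x}_\tau)\|_r\le K\varpi(x)$, and $\|\varpi(X^{t,x}_\tau-x)\|_r$ is bounded as long as $\ell$ is bounded.
In the exponential case these two facts use the boundedness of $\pi$.

By truncation and mollification we choose smooth $\pi^k$, bounded with all their derivatives, such that $|\pi^k_x|\le L$, $\sup|\pi^k|\le\sup|\pi|$, and $\pi^k\to\pi$ in $L^2(0,T;H^1(-R,R))$ for every $R$.
The above estimates hold uniformly in $k$, and the corresponding solutions of \eqref{eq:SDE} converge in every $L^r(\PP)$.

Below, the subscript $loc$ refers to the variable $x$ only. For a function $e$ that is locally Lipschitz in $x$, define the distribution $\pi e_{xx}:=(\pi e_x)_x-\pi_xe_x$.
We call $e$ \emph{regular} if it is continuous, $|e|+|e_x|\le K\varpi$, $e_t\in L^1_{loc}$ and $\pi e_{xx}\in L^2_{loc}$. We then write
\[
\cD e:=e_t+\lambda\pi e_x+\tfrac12\pi\,(\pi e_{xx}).
\]
If $\pi e_{xx}\in L^2_{loc}$, then for a.e.\ $t$ the function $e(t,\cdot)$ is in $H^2_{loc}$ of the open set $\{\pi(t,\cdot)\ne0\}$, where $\pi e_{xx}$ has its literal meaning.
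On $\{\pi=0\}$ we have $\pi e_{xx}=0$ a.e., because the derivative of a Sobolev function vanishes a.e.\ on its zero set.

\begin{lemma}\label{lem:kolmogorov}
The function $m(t,x):=\E[f(X^{t,x}_T)]$ is regular, and $\cD m=0$.
\end{lemma}

\begin{proof}
Continuity and the bound on $|m|+|m_x|$ follow from \eqref{eq:estimates}.
Let $m^k$ correspond to $\pi^k$.
Then $m^k\to m$ pointwise, and $m^k$ and $w:=m^k_x$ are locally bounded, uniformly in $k$.
Differentiating Kolmogorov's equation gives $w_t+(\lambda\pi^kw+\frac12(\pi^k)^2w_x)_x=0$.
For $\eta\in C_c^\infty(\R)$ and $Z^k:=\pi^kw_x$, integration by parts yields
\[
\frac12\frac{d}{dt}\int\eta^2|w|^2dx=\int\Big(\frac12\eta^2|Z^k|^2+\eta\eta'\pi^k\langle w,Z^k\rangle-\lambda\eta^2\langle w,\pi^k_xw+Z^k\rangle\Big)dx .
\]
By Young's inequality and integration in $t$, the sequence $Z^k$ is bounded in $L^2_{loc}$.
Now $m^k_x\to m_x$ weakly in $L^2_{loc}$, while $\pi^k\to\pi$ and $\pi^k_x\to\pi_x$ strongly.
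Thus $Z^k=(\pi^km^k_x)_x-\pi^k_xm^k_x$ tends to $\pi m_{xx}$ in distributions, and hence weakly in $L^2_{loc}$.
It remains to pass to the limit in $m^k_t=-\lambda\pi^km^k_x-\frac12\pi^kZ^k$.
\end{proof}

Put $V(t,x):=J(t,x,\pi)=\Phi(t,m(t,x))$ and $Q:=\Phi_{zz}(t,m)[m_x,m_x]$.
The chain rule gives $V_x=\langle\Phi_z,m_x\rangle$ and $\pi V_{xx}=\langle\Phi_z,\pi m_{xx}\rangle+\pi Q$. Therefore
\begin{equation}\label{eq:V}
\cD V=\Phi_t(t,m)+\tfrac12\pi^2Q\quad\text{a.e.}
\end{equation}

\begin{lemma}\label{lem:FOC}
If $\pi$ is an equilibrium on $\cO$, then
\begin{align}
&\lambda V_x=\pi(Q-V_{xx})\quad\text{and}\quad Q-V_{xx}\ge0 &&\text{a.e.\ on }\cO\cap\{\pi\ne0\},\label{eq:FOC}\\
&V_t+\tfrac12\lambda\pi V_x=\Phi_t(t,m)&&\text{a.e.\ on }\cO.\label{eq:transport}
\end{align}
\end{lemma}

\begin{proof}
Fix $\zeta$ and let $\Delta=\Delta_{t,\varepsilon}:=\int_t^{t+\varepsilon}\hat\zeta_s(\lambda_sds+dW_s)$.
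By the Markov property, $J(t,x,\pi^{t,\varepsilon,\zeta})=\Phi(t,m^\varepsilon(t,x))$ with $m^\varepsilon(t,x):=\E[m(t+\varepsilon,x+\Delta)]$. Write
\begin{equation}\label{eq:split}
\frac{m^\varepsilon-m}{\varepsilon}(t,x)=\frac1\varepsilon\E[m(t+\varepsilon,x+\Delta)-m(t,x+\Delta)]+\frac1\varepsilon\E[m(t,x+\Delta)-m(t,x)].
\end{equation}
At a.e.\ point of $\{\pi\ne0\}$, $m(t,\cdot)$ has a second-order Taylor expansion.
At such a point the second term tends to $\lambda_t\hat\zeta_tm_x+\frac12\hat\zeta_t^2m_{xx}$.

For the first term, let $|x|\le R$ and let $\eta\in C_c^\infty(\R)$ equal $1$ on $[-R-1,R+1]$.
By the Gaussian tail of $\Delta$, replacing $m$ by $\eta m$ changes this term by $o(1)$.
After the replacement it equals $\mathcal T_\varepsilon(\eta m_t)$ a.e., where
\[
\mathcal T_\varepsilon w(t,x):=\frac1\varepsilon\int_0^\varepsilon\E[w(t+s,x+\Delta_{t,\varepsilon})]\,ds
\]
and $w$ is extended by zero beyond $T$.
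The operators $\mathcal T_\varepsilon$ are contractions of $L^1((0,T)\times\R;\HH)$.
They converge to the identity on continuous functions with compact support, and hence on all of $L^1$.
So the first term in \eqref{eq:split} tends to $m_t$ a.e.\ along some sequence $\varepsilon_k\downarrow0$.

Using $\cD m=0$ and \eqref{eq:ineq}, we obtain
\[
\lambda_t(\hat\zeta_t-\pi)V_x+\tfrac12(\hat\zeta_t^2-\pi^2)(V_{xx}-Q)\le0\quad\text{a.e.\ on }\cO\cap\{\pi\ne0\}.
\]
As $\zeta$ runs over the rationals, $\hat\zeta_t$ runs over a dense set.
Hence $\pi$ maximizes this quadratic function of $\hat\zeta_t$, which is \eqref{eq:FOC}.
Substituting \eqref{eq:FOC} into \eqref{eq:V} gives \eqref{eq:transport} on $\{\pi\neq0\}$. On $\{\pi=0\}$, \eqref{eq:transport} is just \eqref{eq:V}.
\end{proof}

The next notion allows us to treat both parts of Definition \ref{def:CNEC} at once.

\begin{definition}\label{def:domain}
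An \emph{invariant domain} is a set $\cO=\{(t,x):t_0<t\le T,\ x\in I_t\}$, where $t_0\in[0,T)$ and the $I_t=(a_t,b_t)$ are non-empty open intervals, non-decreasing in $t$, such that
\begin{enumerate}
\item[(I1)] $X^{t,x}_s\in\bar I_s$ a.s., whenever $t_0<t\le s\le T$ and $x\in\bar I_t$;
\item[(I2)] for a.e.\ $t$, $\pi(t,\cdot)$ vanishes at the finite endpoints of $I_t$.
\end{enumerate}
\end{definition}

Clearly $(0,T]\times\R$ is an invariant domain.

\begin{lemma}\label{lem:path}
Write $X=X^{0,x_0}$. Let $a_t$ and $b_t$ be the essential infimum and supremum of $X_t$, and let $t_0:=\inf\{t:a_t<b_t\}\wedge T$.
Then $X_t=x_0$ and $\pi(t,x_0)=0$ for a.e.\ $t<t_0$.
If $t_0<T$, the intervals $I_t=(a_t,b_t)$ form an invariant domain $\cO$.
If in addition $\pi$ is a CNEC, then it is an equilibrium on $\cO$.
\end{lemma}

\begin{proof}
By Girsanov's theorem, $X$ is a martingale under an equivalent measure.
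So $a$ is non-increasing, $b$ is non-decreasing, and $X\equiv x_0$ before $t_0$.
Its quadratic variation vanishes there, which gives the first assertion.

The set of $x$ with $X^{t,x}_s\le b_s$ a.s.\ is closed by \eqref{eq:estimates}.
It is stable under decreasing $x$, because solutions of \eqref{eq:SDE} keep their order.
It has full measure under the law of $X_t$, by the Markov property.
Thus it contains $\bar I_t$. The same argument applies to $a_s$, and (I1) follows.

For (I2), note that for a.e.\ $t$ we have $h^{-1}\int_t^{t+h}\pi(s,x)^2ds\to\pi(t,x)^2$ as $h\downarrow0$ for all rational $x$, and hence for all $x$.
Also, $b$ has a finite derivative at a.e.\ $t$ with $b_t<\infty$.
Take such a $t$, and let $x=b_t$ and $\tau=t+h$.
Since $\E[G^+]>1/3$, \eqref{eq:estimates} and (I1) give, for small $h$,
\[
\tfrac13\ell(t,x)\le\E[(X^{t,x}_{t+h}-x)^+]\le b_{t+h}-b_t=O(h).
\]
So $\pi(t,b_t)=0$. The endpoint $a_t$ is treated in the same way.

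For the last assertion, by Fubini's theorem and inner regularity, it suffices to show that a compact set $E$ with $\PP(X_t\in E)=0$ meets $I_t$ in a Lebesgue null set.
We use the usual semigroup proof of the Poincar\'e inequality.
Let $\varphi\in C_b^\infty(\R)$, suppose first that $\pi$ is one of the $\pi^k$, and put $U(s,x):=\E[\varphi(X^{s,x}_t)]$.
By \eqref{eq:estimates}, $U_x(s,x)^2\le K\E[\varphi'(X^{s,x}_t)^2]$.
It\^o's formula and the Markov property give
\[
\Var\varphi(X_t)=\E\int_0^t(\pi U_x)^2(s,X_s)\,ds\le K\E\Big[\varphi'(X_t)^2\int_0^t\pi(s,X_s)^2ds\Big]\le K\|\varphi'(X_t)\|_4^2 .
\]
The constant does not depend on $k$, so $\Var\varphi(X_t)\le K\|\varphi'(X_t)\|_4^2$ holds for $\pi$ as well.
Take $\varphi_j$ with $\varphi_j(-\infty)=0$ and $0\le\varphi_j'\le1$, where the $\varphi'_j$ have a common compact support and tend to $1_E$ pointwise.
In the limit, the Lebesgue measure of $E\cap(-\infty,X_t]$ is a.s.\ constant.
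Hence $E\cap(a_t,b_t)$ is null.
\end{proof}

\begin{lemma}\label{lem:characteristic}
Let $\pi$ be an equilibrium on an invariant domain $\cO$.
\begin{enumerate}
\item[(i)] Let $(t,x)\in\cO$, and let $\chi$ solve $\chi_s'=\frac12\lambda_s\pi(s,\chi_s)$ with $\chi_t=x$.
Then $(s,\chi_s)\in\cO$ for all $s\ge t$, and
\begin{equation}\label{eq:characteristic}
V(\tau,\chi_\tau)-V(t,x)=\int_t^\tau\Phi_t\big(s,m(s,\chi_s)\big)ds,\qquad t\le\tau\le T .
\end{equation}
\item[(ii)] Let $t_1\ge t_0$ and $\bar p\in L^2(t_1,T)$. If $\pi(t,\cdot)=\bar p_t$ on $\bar I_t$ for a.e.\ $t>t_1$, then $\gamma(t,\int_t^T\bar p_s^2ds)\,\bar p_t=\kappa\lambda_t$ for a.e.\ $t>t_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) While $\chi_s\in I_s$ and $b_s<\infty$, (I2) gives $|\chi'_s|\le K(b_s-\chi_s)$, so $e^{Ks}(b_s-\chi_s)$ is non-decreasing.
The same holds for $e^{Ks}(\chi_s-a_s)$.
Hence $\cO$ contains a tube of positive width around the graph of $\chi$.
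Let a superscript $\nu$ denote mollification in $x$ at a smaller scale $\nu$.
The map $s\mapsto V^\nu(s,\cdot)$ is absolutely continuous with values in $C^1_{loc}$.
Since $\pi$ is Lipschitz and $V_x$ is locally bounded, \eqref{eq:transport} gives
$\frac{d}{ds}V^\nu(s,\chi_s)=(\Phi_t(\cdot,m))^\nu(s,\chi_s)+O(\nu)$ for a.e.\ $s$.
Integrate and let $\nu\downarrow0$.

(ii) Let $t>t_1$ and $x\in I_t$. By (I1), $\pi$ and $\bar p$ produce the same terminal state from $(t,x)$, and also from $(t+\varepsilon,x')$ for $x'\in I_t$.
The event $\{x+\Delta_{t,\varepsilon}\notin I_t\}$ has probability $O(\varepsilon^k)$ for every $k$.
So the left-hand side of \eqref{eq:ineq} is given by \eqref{eq:gaussian-spike} for a.e.\ $t$.
As in Lemma \ref{lem:FOC}, $\bar p_t$ must maximize that quadratic function.
\end{proof}

\section{State-independence of CNEC: a priori and energy estimates}\label{sec:rigidity}

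In this section $\pi$ is an equilibrium on an invariant domain $\cO$. We propagate state-independence backwards in time.
Fix $\tau\in(t_0,T]$ and suppose that, for some $p\in L^2(\tau,T)$,
\begin{equation}\label{eq:induction}
\pi(s,\cdot)=p_s\ \text{ on }\bar I_s\quad\text{for a.e.\ }s\in(\tau,T).
\end{equation}
This is void for $\tau=T$. Put
\[
y_*:=\int_\tau^Tp_s^2ds,\quad\gamma_*:=\gamma(\tau,y_*),\quad
\tilde f(x):=\E\Big[f\Big(x+\int_\tau^Tp_s(\lambda_sds+dW_s)\Big)\Big],\quad\phi(t):=\Phi(t,\tilde f(0)).
\]
The function $\tilde f$ satisfies (A1) and (A3).
For $z^{(j)}:=\E[\tilde f^{(j)}(a+\sqrt yG)]$ and $z:=z^{(0)}$, we have $\Phi(t,z)=\kappa a+\kappa\int_\tau^T\lambda_sp_sds+g(t,y_*+y)$.
Differentiating in $a$ and in $y$ gives
\begin{equation}\label{eq:identities}
\langle\Phi_z(t,z),z^{(1)}\rangle=\kappa,\qquad
\Phi_{zz}(t,z)[z^{(1)},z^{(1)}]=-\langle\Phi_z(t,z),z^{(2)}\rangle=\gamma(t,y_*+y).
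\end{equation}
Suppose that $\ell\le1$, and that a random variable $\xi$ satisfies $\|\xi-\E\xi\|_6\le K\ell$ and $\|\varpi(\xi-\E\xi)\|_2\le K$.
Taylor's formula gives $\E[\tilde f(\xi-\E\xi)]=\tilde f(0)+\frac12\tilde f''(0)\Var\xi+O(\ell^3)$.
By (A3) and \eqref{eq:identities},
\begin{equation}\label{eq:taylor}
\begin{aligned}
\Phi(t,\E[\tilde f(\xi)])&=\kappa\E\xi+\phi(t)-\tfrac12\gamma(t,y_*)\Var\xi+O(\ell^3),\\
\Phi_t(t,\E[\tilde f(\xi)])&=\phi'(t)+O(\ell^2),
\end{aligned}
\end{equation}
uniformly in $t$ and $\E\xi$.

To obtain bounds that are uniform in $x$, we recentre $m$.
For $c\in\mathbb Z$, let $m^c(t,x):=\E[f(X^{t,x}_T-c)]$.
By (A3), $V=\kappa c+\Phi(t,m^c)$, and $\Phi_t(t,m^c)$ does not depend on $c$.
The pair $(f(\cdot-c),\Phi+\kappa c)$ represents the same objective, so Section \ref{sec:necessary} applies to it.
Hence \eqref{eq:V} and \eqref{eq:FOC} remain true if, as we do from now on, we redefine
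\[
Q(t,x):=\Phi_{zz}(t,m^c)[m^c_x,m^c_x]\quad\text{for }x\in[c,c+1).
\]
For $0<\delta<\tau-t_0$, let $\cO_\delta:=\cO\cap\{\tau-\delta\le t\le\tau\}$.
By (I1) and \eqref{eq:induction}, $m^c(t,x)=\E[\tilde f(X^{t,x}_\tau-c)]$ on $\cO_\delta$.
In what follows, $K$ is independent of $(t,x,c)$ and of $\delta$, once $\delta$ is small.

\begin{lemma}\label{lem:apriori}
Suppose that $\gamma_*>0$. For small $\delta$ and all $(t,x)\in\cO_\delta$, with $\chi$ as in Lemma \ref{lem:characteristic},
\begin{equation}\label{eq:ell}
\ell(t,x)^2\le K\kappa\,\big|\E[X^{t,x}_\tau]-\chi_\tau\big|,\qquad \ell(t,x)\le K\sqrt\delta .
\end{equation}
Moreover, a.e.\ on $\cO_\delta$ and with $c=\lfloor x\rfloor$,
\begin{equation}\label{eq:bounds}
|m^c|+|m^c_x|\le K,\qquad |V_x-\kappa|+|Q-\gamma_*|\le K\sqrt\delta .
\end{equation}
\end{lemma}

\begin{proof}
Assume first that $\ell=\ell(t,x)\le1$, and let $h=\tau-t$ and $\xi=X^{t,x}_\tau$.
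By Gronwall's inequality and \eqref{eq:estimates},
\[
\sup_{t\le s\le\tau}|\chi_s-x|+|\E\xi-x|\le K\sqrt h\,\ell,\qquad
\ell(s,\chi_s)\le\ell+L\sqrt h\,|\chi_s-x|\le K\ell .
\]
So \eqref{eq:taylor} applies at every point $(s,\chi_s)$.
Insert it into \eqref{eq:characteristic}, and use $V(\tau,\chi_\tau)=\kappa\chi_\tau+\phi(\tau)$. The terms with $\phi$ cancel, and we get
\[
\tfrac12\gamma(t,y_*)\Var\xi=\kappa(\E\xi-\chi_\tau)+O(\ell^3+h\ell^2).
\]
For small $\delta$ we have $\gamma(t,y_*)\ge\gamma_*/2$ and, by \eqref{eq:estimates}, $\Var\xi\ge\ell^2/4$.
Hence there is $\ell_0\in(0,1]$, independent of $(t,x)$, such that for small $\delta$
\[
\ell\le\ell_0\quad\Longrightarrow\quad \ell^2\le K\kappa|\E\xi-\chi_\tau|\le K_1\sqrt\delta\,\ell .
\]
Take $\delta$ with $K_1\sqrt\delta<\ell_0$.
If $(t,x)\in\cO_\delta$, then $(s,x)\in\cO_\delta$ for all $s\in[t,\tau]$.
The continuous function $s\mapsto\ell(s,x)$ vanishes at $\tau$ and takes no value in $(K_1\sqrt\delta,\ell_0]$.
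So it stays below $\ell_0$, and \eqref{eq:ell} follows.

Next let $x,x'\in I_t\cap[c,c+1]$ and $\xi'=X^{t,x'}_\tau$. By \eqref{eq:estimates} and $\ell\le K\sqrt\delta$,
\begin{align*}
m^c(t,x')-m^c(t,x)&=\E\Big[(\xi'-\xi)\int_0^1\tilde f'\big(\xi-c+r(\xi'-\xi)\big)dr\Big]\\
&=\tilde f(x'-c)-\tilde f(x-c)+O(\sqrt\delta\,|x'-x|).
\end{align*}
Thus $m^c_x=\tilde f'(x-c)+O(\sqrt\delta)$, and likewise $m^c=\tilde f(x-c)+O(\sqrt\delta)$.
Now \eqref{eq:bounds} follows from (A2) and \eqref{eq:identities} with $y=0$.
\end{proof}

\begin{remark}\label{rem:local}
The continuity argument keeps us in the region of small risks, where the variance dominates all higher-order moments.
This is why no global condition on $\Phi$ is needed.
Note also that the proof of \eqref{eq:bounds} on $[c,c+1]$ uses only the bound $\ell\le K\sqrt\delta$ there, and not the sign of $\gamma_*$.
\end{remark}

\begin{lemma}\label{lem:zeros}
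Let $\kappa>0$. For a.e.\ $t$ with $\lambda_t\ne0$ the following holds.
If $I\subset I_t$ is an open interval on which $Q(t,\cdot)$ is essentially bounded and $\kappa/2\le V_x(t,\cdot)\le2\kappa$ a.e., then $\pi(t,\cdot)$ either vanishes identically on $\bar I$ or has no zero in $\bar I$.
\end{lemma}

\begin{proof}
Otherwise there is a bounded interval $(x_1,x_2)\subset I$ on which $\pi(t,\cdot)\ne0$, with a zero at one endpoint, say $x_2$.
On this interval \eqref{eq:FOC} reads $\lambda_tV_x/\pi=Q-V_{xx}$.
The integrals of the right-hand side over compact subintervals are uniformly bounded, since $Q$ and $V_x$ are bounded.
The left-hand side has a constant sign and modulus at least $\kappa|\lambda_t|/(2L(x_2-x))$, which is not integrable. This is a contradiction.
\end{proof}

The next estimate needs no lower bound on $|\pi|$.
Let $\rho_c(x):=\exp(-(N+1)\sqrt{1+(x-c)^2})$ and $|w|_c^2:=\int\rho_c^2|w|^2dx$.
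Note that $|\rho_c'|\le(N+1)\rho_c$ and $\rho_c(x)\varpi(x-c)\le e^{-|x-c|}$.

\begin{lemma}\label{lem:energy}
Suppose that $|\pi|\le K_0$ a.e.\ on $[\tau-\delta,\tau]\times\R$.
Let $e$ be regular on this strip, with $e(\tau,\cdot)=0$ and $\cD e=\pi R_1+R_2$, where $R_1$, $R_2$ and $\partial_xR_2$ are bounded by a multiple of $\varpi$.
If $\delta$ is small, then
\begin{align}
\sup_t|e_x|_c^2+\int_{\tau-\delta}^\tau|\pi e_{xx}|_c^2\,dt&\le K\int_{\tau-\delta}^\tau\big(|R_1|_c^2+\delta\,|\partial_xR_2|_c^2\big)dt,\label{eq:energy1}\\
\sup_t|e|_c^2&\le K\int_{\tau-\delta}^\tau\big(|R_1|_c^2+|R_2|_c^2+|\partial_xR_2|_c^2\big)dt.\label{eq:energy2}
\end{align}
The constant $K$ and the bound on $\delta$ depend only on $K_0$, $N$ and $\sup|\lambda|$.
\end{lemma}

\begin{proof}
Put $w=e_x$, $Z=\pi e_{xx}$ and $P=R_1-\lambda w-\frac12Z$, so that $e_t=\pi P+R_2$.
For $\eta\in C_c^\infty(\R)$ we have, in distributions,
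\[
(\eta w)_t=(\eta\pi P)_x-\eta'\pi P+\eta\,\partial_xR_2 .
\]
Let $M_\nu$ be convolution in $x$ with an even mollifier. The function $M_\nu(\eta w)$ is absolutely continuous in $t$ with values in $L^2$, and it vanishes at $\tau$. Therefore
\[
\frac12\int|M_\nu(\eta w)(t)|^2dx=\int_t^\tau\!\!\int\Big(\big\langle\pi\,\partial_xM_\nu^2(\eta w),\eta P\big\rangle+\big\langle M_\nu^2(\eta w),\eta'\pi P-\eta\,\partial_xR_2\big\rangle\Big)dx\,ds .
\]
We use Friedrichs' commutator lemma \citep[Lemma II.1]{DL-1989}, applied coordinatewise to the mollifier $M_\nu^2$.
It states that, for an $L$-Lipschitz function $\pi$ and $v\in L^2$, the function $\pi\,\partial_xM_\nu^2v-M_\nu^2(\pi\,\partial_xv)$ has $L^2$-norm at most $KL\|v\|_{L^2}$ and tends to zero in $L^2$.
Here $\pi\,\partial_x(\eta w)=\eta Z+\eta'\pi w$ is square-integrable. Letting $\nu\downarrow0$, we obtain
\[
\frac12\int\eta^2|w(t)|^2dx=\int_t^\tau\!\!\int\Big(\langle\eta^2Z+2\eta\eta'\pi w,P\rangle-\eta^2\langle w,\partial_xR_2\rangle\Big)dx\,ds .
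\]
By Young's inequality, the first inner product is at most $-\frac14\eta^2|Z|^2+K(\eta^2+\eta'^2)|w|^2+K\eta^2|R_1|^2$.
Take $\eta(x)=\rho_c(x)\eta_0(x/k)$, where $\eta_0$ is a cut-off function equal to $1$ near $0$, and let $k\to\infty$.
Fatou's lemma and dominated convergence give
\[
\frac12|w(t)|_c^2+\frac14\int_t^\tau|Z|_c^2ds\le\int_t^\tau\big(K|w|_c^2+K|R_1|_c^2+|w|_c|\partial_xR_2|_c\big)ds .
\]
The right-hand side is at most
\[
\Big(K\delta+\frac18\Big)\sup_s|w|_c^2+\int_{\tau-\delta}^\tau\big(K|R_1|_c^2+2\delta|\partial_xR_2|_c^2\big)ds .
\]
The supremum is finite, so it can be absorbed for small $\delta$. This proves \eqref{eq:energy1}.
Finally, \eqref{eq:energy2} follows from $e(t)=-\int_t^\tau(\pi P+R_2)\,ds$ and \eqref{eq:energy1}.
\end{proof}

\begin{theorem}\label{thm:rigidity}
Let $\pi$ be an equilibrium on an invariant domain $\cO$.
Suppose that \eqref{eq:ODE} has a solution $(y,p)$ on $[t_1,T]$, where $t_0\le t_1<T$.
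Then $\pi(t,\cdot)=p_t$ on $\bar I_t$ for a.e.\ $t\in(t_1,T)$.
\end{theorem}

\begin{proof}
Let $\tau$ be the smallest point of $[t_1,T]$ for which \eqref{eq:induction} holds with this $p$, and suppose that $\tau>t_1$.
Then $y_*=y_\tau$ and $\gamma_*>0$, so Lemma \ref{lem:apriori} applies.
We claim that, for small $\delta<\tau-t_1$, there is a bounded function $\bar p$ with
\begin{equation}\label{eq:claim}
\pi(t,\cdot)=\bar p_t\ \text{ on }\bar I_t\quad\text{for a.e.\ }t\in(\tau-\delta,\tau).
\end{equation}
Given the claim, Lemma \ref{lem:characteristic}(ii) shows that $y_*+\int_t^\tau\bar p_s^2ds$ solves the differential equation in \eqref{eq:ODE} to the left of $\tau$.
By uniqueness it equals $y_t$ there, and the same lemma gives $\bar p=p$ a.e.\ near $\tau$. This contradicts the choice of $\tau$.
It remains to prove \eqref{eq:claim}.

\emph{Step 1: two cases in which $\pi$ vanishes.}
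If $\kappa=0$, then $\ell=0$ on $\cO_\delta$ by \eqref{eq:ell}.
Suppose next that $\kappa>0$ and that $I_t\ne\R$ for all $t<\tau$.
By (I2), \eqref{eq:bounds} and Lemma \ref{lem:zeros}, we have $\lambda_t\pi(t,\cdot)=0$ on $\bar I_t$ for a.e.\ $t\in(\tau-\delta,\tau)$.
Hence $\E[X^{t,x}_\tau]=x=\chi_\tau$ on $\cO_\delta$, and again $\ell=0$.
Since $I_s=\bigcup_{t<s}I_t$ for all but countably many $s$, \eqref{eq:claim} holds with $\bar p=0$ in both cases.

We may therefore assume that $\kappa>0$ and $\cO_\delta=[\tau-\delta,\tau]\times\R$.

\emph{Step 2: $\pi$ is bounded.}
Fix $t$ outside a null set. If $\pi(t,\cdot)$ has no zero in $[c,c+1]$, then \eqref{eq:FOC} and \eqref{eq:bounds} give
\[
\int_c^{c+1}\frac{\lambda_tV_x}{\pi}\,dx=\int_c^{c+1}Q\,dx-V_x(t,c+1)+V_x(t,c)\ge\gamma_*-K\sqrt\delta\ge\frac{\gamma_*}2 .
\]
So $\min_{[c,c+1]}|\pi(t,\cdot)|\le4\kappa\sup|\lambda|/\gamma_*$, and this is trivially true if there is a zero.
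Hence $|\pi|\le K_0:=L+4\kappa\sup|\lambda|/\gamma_*$ a.e.\ on $\cO_\delta$.

\emph{Step 3: a Gaussian comparison.}
Let $\bar\lambda_t:=0$ if $\pi(t,\cdot)\equiv0$, and $\bar\lambda_t:=\lambda_t$ otherwise.
By Lemma \ref{lem:zeros}, $\bar\lambda=0$ a.e.\ on $\{\pi=0\}$. Hence \eqref{eq:FOC} extends to
\begin{equation}\label{eq:FOC2}
\bar\lambda V_x=\pi Q-\pi V_{xx}\quad\text{a.e.\ on }\cO_\delta .
\end{equation}
For small $\delta$, the system
\[
\bar y_t=y_*+\int_t^\tau\bar p_s^2ds,\qquad\bar\gamma_t=\gamma(t,\bar y_t),\qquad\bar p_t=\kappa\bar\lambda_t/\bar\gamma_t
\]
has a solution on $[\tau-\delta,\tau]$ with $\gamma_*/2\le\bar\gamma\le2\gamma_*$.
Put $q:=\pi-\bar p$, so that $|q|\le K$ and $|q_x|\le L$.
If $\bar\lambda_t\ne\lambda_t$, then $q(t,\cdot)\equiv0$. So $\lambda q=\bar\lambda q$, and
\begin{equation}\label{eq:algebra}
\kappa\lambda q=\bar\gamma(\pi q-q^2),\qquad\tfrac12(\pi^2-\bar p^2)=\pi q-\tfrac12q^2 .
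\end{equation}
Define
\[
\bar m^c(t,x):=\E\Big[\tilde f\Big(x-c+\int_t^\tau\bar p_s(\lambda_sds+dW_s)\Big)\Big],\qquad\bar V:=\kappa c+\Phi(t,\bar m^c).
\]
Then $\bar m^c_t+\lambda\bar p\,\bar m^c_x+\frac12\bar p^2\bar m^c_{xx}=0$, and the $x$-derivatives of $\bar m^c$ of order at most three are bounded by $K\varpi(x-c)$.
The functions $\bar V$ and $\Phi_t(t,\bar m^c)$ do not depend on $c$. By \eqref{eq:identities},
\begin{equation}\label{eq:Vbar}
\bar V_x=\kappa,\qquad\Phi_{zz}(t,\bar m^c)[\bar m^c_x,\bar m^c_x]=\bar\gamma,\qquad
\bar V_t=\Phi_t(t,\bar m^c)-\kappa\lambda\bar p+\tfrac12\bar\gamma\bar p^2 .
\end{equation}
Set $e^c:=m^c-\bar m^c$, $v:=V-\bar V$ and $\Gamma:=\Phi_t(t,m^c)-\Phi_t(t,\bar m^c)$.
Let $\cE:=|e^c|+|e^c_x|$ for $x\in[c,c+1)$.
By \eqref{eq:bounds}, \eqref{eq:Vbar} and (A2),
\begin{equation}\label{eq:E}
|v|+|v_x|+|Q-\bar\gamma|+|\Gamma|+|\Gamma_x|\le K\cE\le K .
\end{equation}
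In particular, $e^c$ and $v$ are regular, and they vanish at time $\tau$.

\emph{Step 4: the two energy estimates.}
Let $\cN(w):=\sup_{c\in\mathbb Z}\int_{\tau-\delta}^\tau\int_c^{c+1}|w|^2dx\,dt$.
Summing over unit intervals gives $\int_{\tau-\delta}^\tau|\varpi(\cdot-c)w|_c^2dt\le K\cN(w)$.

By Lemma \ref{lem:kolmogorov} and \eqref{eq:algebra},
\[
\cD e^c=-\lambda q\,\bar m^c_x-\tfrac12(\pi^2-\bar p^2)\bar m^c_{xx}=\pi R_1+R_2,
\]
where $R_1=-q(\frac{\bar\gamma}{\kappa}\bar m^c_x+\bar m^c_{xx})$ and $R_2=q^2(\frac{\bar\gamma}{\kappa}\bar m^c_x+\frac12\bar m^c_{xx})$.
Because $R_2$ is quadratic in $q$, we have $|R_1|+|R_2|+|\partial_xR_2|\le K|q|\varpi(x-c)$.
Lemma \ref{lem:energy} yields $\sup_t(|e^c|_c^2+|e^c_x|_c^2)\le K\cN(q)$. Integrating in time,
\begin{equation}\label{eq:first}
\cN(\cE)\le K\delta\,\cN(q).
\end{equation}
By \eqref{eq:V}, \eqref{eq:Vbar} and \eqref{eq:algebra},
\[
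\cD v=\tfrac12\pi^2Q-\tfrac12\bar\gamma\bar p^2-\kappa\lambda q+\Gamma
=\tfrac12\pi^2(Q-\bar\gamma)+\tfrac12\bar\gamma q^2+\Gamma .
\]
The terms that are linear in $q$ have cancelled.
Apply \eqref{eq:energy1} to $v$, now with $R_1=\frac12\pi(Q-\bar\gamma)$ and $R_2=\frac12\bar\gamma q^2+\Gamma$.
By \eqref{eq:E}, $|R_1|\le K\cE$ and $|\partial_xR_2|\le K(|q|+\cE)$. Hence
\begin{equation}\label{eq:second}
\cN(\pi v_{xx})\le K\cN(\cE)+K\delta\,\cN(q).
\end{equation}
Finally, \eqref{eq:FOC2} and $\kappa\bar\lambda=\bar\gamma\bar p$ give
\[
\bar\gamma q=\bar\lambda v_x-\pi(Q-\bar\gamma)+\pi v_{xx}.
\]
Together with \eqref{eq:E}, \eqref{eq:first} and \eqref{eq:second}, this shows that $\cN(q)\le K\delta\,\cN(q)$.
Since $\cN(q)<\infty$ and $K$ does not depend on $\delta$, we get $q=0$ for small $\delta$. This is \eqref{eq:claim}.
\end{proof}

\section{Classification of equilibria and particular cases}\label{sec:main}

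\subsection{Uniqueness and classification}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and (H), and let $p$ be given by \eqref{eq:ODE}.
\begin{enumerate}
\item[(i)] The feedback $\pi(t,x)=p_t$ is the only perfect CNEC. In the variables of \eqref{eq:original}, it is
\[
u(t,x)=\frac{\kappa B_t}{D_t^2\,\gamma(t,y_t)}\,e^{-\int_t^TA_vdv}-\frac{F_t}{D_t}.
\]
\item[(ii)] For every CNEC $\pi$ there is a deterministic $t_0\in[0,T]$ such that
\begin{equation}\label{eq:outcome}
\pi(t,X^{0,x_0}_t)=p_t1_{\{t\ge t_0\}},\qquad dt\otimes\PP\text{-a.e.}
\end{equation}
\item[(iii)] Conversely, for every $t_0\in[0,T]$, the following feedback is a CNEC that satisfies \eqref{eq:outcome}:
\begin{equation}\label{eq:threat}
\pi(t,x)=-\lambda_t\big(|x-x_0|\wedge1\big)1_{\{t<t_0\}}+p_t1_{\{t\ge t_0\}} .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The feedback $p$ is a perfect CNEC by \eqref{eq:gaussian-spike}. Uniqueness is Theorem \ref{thm:rigidity} with $\cO=(0,T]\times\R$.

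(ii) Take $t_0$ from Lemma \ref{lem:path}, which gives \eqref{eq:outcome} before $t_0$.
If $t_0<T$, apply Theorem \ref{thm:rigidity} to the domain of that lemma, and note that $X^{0,x_0}_t\in\bar I_t$ a.s.

(iii) The feedback \eqref{eq:threat} is bounded and Lipschitz, and the state stays at $x_0$ until $t_0$. So \eqref{eq:outcome} holds.
For $t\ge t_0$, \eqref{eq:ineq} follows from \eqref{eq:gaussian-spike}.
It remains to check \eqref{eq:ineq} at $(t,x_0)$ for $t<t_0$.

Let $\varepsilon<t_0-t$, and let $x_0+Y$ be the state started from $(t,x_0)$ under $\pi^{t,\varepsilon,\zeta}$.
Then $Y_{t+\varepsilon}=\Delta:=\Delta_{t,\varepsilon}$.
On $[t+\varepsilon,t_0]$ we have $dY_s=k_sY_s(\lambda_sds+dW_s)$ for an adapted process $k$ with $|k|\le|\lambda|$.
Thus $Y_s=\Delta\,\Xi_s$, where $\Xi$ is a stochastic exponential whose moments of every positive and negative order are bounded, uniformly in $(s,\varepsilon)$.
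In particular, $\|Y_s\|_r\le K\|\Delta\|_{2r}=O(\sqrt\varepsilon)$.
The expansion \eqref{eq:taylor} uses no equilibrium property. With $\tau=t_0$ it gives
\begin{multline}\label{eq:deviation}
J(t,x_0,\pi^{t,\varepsilon,\zeta})-J(t,x_0,\pi)\\
=\kappa\E\Delta-\kappa\int_{t+\varepsilon}^{t_0}\lambda_s^2\,\E[|Y_s|\wedge1]\,ds-\tfrac12\gamma(t,y_{t_0})\Var Y_{t_0}+O(\varepsilon^{3/2}).
\end{multline}
There are three cases.
\begin{itemize}
\item If $\kappa\lambda\equiv0$ on $(t,t_0)$, the first two terms vanish. Also $y_{t_0}=y_t$, so $\gamma(t,y_{t_0})>0$, and \eqref{eq:ineq} holds.
\item If $\hat\zeta_t=0$, then $\E\Delta$ and $\Var Y_{t_0}$ are $o(\varepsilon)$. The second term is non-positive, so \eqref{eq:ineq} holds.
\item Otherwise, $\hat\zeta_t\ne0$ and $\kappa\int_t^{t_0}\lambda_s^2ds>0$.
By the Cauchy-Schwarz inequality, $(\E|\Delta|^{1/2})^2\le\E|Y_s|\,\E[\Xi_s^{-1}]$, so $\E|Y_s|\ge\sqrt\varepsilon/K$ for small $\varepsilon$.
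Since $|Y|\wedge1\ge|Y|-Y^2$, the right-hand side of \eqref{eq:deviation} is at most $-\sqrt\varepsilon/K+O(\varepsilon)$. Again \eqref{eq:ineq} holds.\qedhere
\end{itemize}
\end{proof}

\begin{remark}
If $\kappa B_t\ne0$ for a.e.\ $t$, different values of $t_0$ give different outcomes.
The definition of \citet{WLBYW-2025} then admits a continuum of equilibria, and the conclusion of (i) fails without perfection.
The delay is sustained by the kink of \eqref{eq:threat}: after a deviation, the later selves take a position with negative expected return.
If $\Phi$ does not depend on $t$, then $\frac{d}{dt}g(y_t)=\frac12\kappa\lambda_tp_t$, and the outcome \eqref{eq:outcome} has the initial value
\[
\kappa x_0+g(0)+\frac{\kappa^2}{2}\int_{t_0}^T\frac{\lambda_s^2}{\gamma(y_s)}\,ds .
\]
In that case the perfect CNEC gives the highest initial value among all CNECs.
\end{remark}

\subsection{Necessary and sufficient condition for existence}

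\begin{theorem}\label{thm:existence}
Assume (A1)--(A3).
\begin{enumerate}
\item[(i)] If $\gamma>0$ on $[0,T]\times[0,\infty)$, then a perfect CNEC exists if and only if (H) holds.
\item[(ii)] If $\kappa B_t\ne0$ for all $t\in[0,T]$, then a perfect CNEC with $\sup_t|\pi(t,0)|<\infty$ exists if and only if (H) holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency follows from \eqref{eq:gaussian-spike}. For necessity, let $\pi$ be a perfect CNEC of the stated kind.

We first show that $\gamma(T,0)>0$ in case (ii). Suppose not, and take $\tau=T$ in Section \ref{sec:rigidity}.
Since $|\pi|\le K_2$ on $[0,T]\times[0,1]$ for some $K_2>0$, we have $\ell\le K_2\sqrt\delta$ on $[T-\delta,T]\times[0,1]$.
By Remark \ref{rem:local}, \eqref{eq:bounds} holds there.
For a.e.\ $t>T-\delta$ such that $\pi(t,\cdot)$ has no zero in $[0,1]$, the two relations in \eqref{eq:FOC} give $\lambda_tV_x/\pi\ge0$ and
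\[
\frac{\kappa\min|\lambda|}{2K_2}\le\int_0^1\frac{\lambda_tV_x}{\pi}\,dx=\int_0^1(Q-V_{xx})\,dx\le\gamma(T,0)+K\sqrt\delta .
\]
This is impossible for small $\delta$.
By Lemma \ref{lem:zeros}, $\pi(t,\cdot)=0$ on $[0,1]$ for a.e.\ $t>T-\delta$.
Then $(T-\delta,T]\times(0,1)$ is an invariant domain, and Lemma \ref{lem:characteristic}(ii) gives $\kappa\lambda_t=0$ for a.e.\ $t>T-\delta$. This is a contradiction.

So $\gamma(T,0)>0$ in both cases, and \eqref{eq:ODE} has a maximal solution.
If (H) fails, this solution lives on an interval $(t_*,T]$ with $t_*\ge0$, and either $y_t\to\infty$ or $\gamma(t,y_t)\to0$ as $t\downarrow t_*$.
By Theorem \ref{thm:rigidity}, $p_t=\pi(t,0)$ for a.e.\ $t>t_*$.
Hence $y_t\le\int_0^T\pi(s,0)^2ds<\infty$.
In case (i), it follows that $\gamma(t,y_t)$ is bounded away from zero.
In case (ii), the same is true because $\gamma(t,y_t)=\kappa|\lambda_t|/|p_t|$ and $p$ is bounded.
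Both alternatives are excluded, so (H) holds.
\end{proof}

\subsection{Particular cases}

Suppose that $\Phi$ does not depend on $t$.
Let $\theta_0:=\int_0^T|B_s/D_s|^2ds$, and let $y^\dagger$ be the first zero of $\gamma$, with $y^\dagger=\infty$ if there is none.
Separating the variables in \eqref{eq:ODE} shows that (H) is equivalent to
\begin{equation}\label{eq:threshold}
\gamma(0)>0\qquad\text{and}\qquad\kappa^2\theta_0<\int_0^{y^\dagger}\gamma(y)^2dy .
\end{equation}

\begin{example}[Linear combinations of central moments]
Let $\psi=\sum_{j=2}^n(-1)^{j+1}\kappa_jz_j/j!$ in \eqref{eq:moments}, as in \citet[Example 5.6]{WLBYW-2025}, and let $\kappa_2>0$. Then
\[
\gamma(y)=\sum_{0\le j\le n/2-1}\kappa_{2j+2}\frac{(y/2)^j}{j!}.
\]
If all $\kappa_{2j}\ge0$, then \eqref{eq:threshold} holds for every horizon.
The perfect CNEC is then unique, whatever the size and sign of the odd-order coefficients.
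For instance, the only perfect CNEC of the mean-variance-skewness problem is the mean-variance one.

If instead $n=4$, $\kappa_4<0$ and $\kappa B$ has no zero, then a locally bounded perfect CNEC exists if and only if $\kappa^2\theta_0<2\kappa_2^3/(3|\kappa_4|)$.
\end{example}

\begin{example}[Penalty functions]
Let $J=\kappa\E[X_T]-\E[S(X_T-\E[X_T])]$, with a real-valued $S$ as in Example \ref{ex:class}.
Then $\gamma(y)=\E[S''(\sqrt yG)]$ depends only on the even part of $S$.
Under \eqref{eq:threshold}, the unique perfect CNEC and the set of CNEC outcomes are therefore the same for $S$ and for its even part.
For the state-independent equilibrium, this was suggested heuristically in \citet[Remark 5.10]{WLBYW-2025}.

Let $c>0$. For $S(x)=(e^{-cx}-1)/c$ and $S(x)=(\cosh cx-1)/c$, we have $\gamma(y)=ce^{c^2y/2}$.
So there is exactly one bounded perfect CNEC on every horizon.

For $S(x)=(1-\cos cx)/c$, we have $\gamma(y)=ce^{-c^2y/2}>0$ and $\int_0^\infty\gamma^2dy=1$.
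By Theorem \ref{thm:existence}(i), a perfect CNEC exists if and only if $\kappa^2\theta_0<1$.
This is the restriction imposed in \citet[Section 5.3.3]{WLBYW-2025}, and no state-dependent admissible feedback can get past it.
Likewise, $S(x)=1-e^{-x^2/2}$ gives $\gamma(y)=(1+y)^{-3/2}$, and the exact threshold is $\kappa^2\theta_0<1/2$.
\end{example}

\begin{example}[The sign condition is needed at $t=T$]
Take $\kappa=1$, $\lambda_t=6(T-t)$ and $\psi(t,z_2)=\frac14z_2^2-\frac72(T-t)z_2$, so that $\gamma(t,y)=7(T-t)-y$.
Both $p\equiv1$ and $p\equiv2$ satisfy $\gamma(t,p^2(T-t))\,p=\lambda_t$, with $\gamma>0$ for all $t<T$.
By \eqref{eq:gaussian-spike}, both are perfect CNECs.
So Theorem \ref{thm:main}(i) becomes false if the strict inequality in (H) is required only on $[0,T)$.
The same example shows that the additional hypotheses in Theorem \ref{thm:existence} cannot simply be omitted.
\end{example}

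\section{Concluding remark}\label{sec:conclusion}

For the linear model with a smooth objective function, we have turned the existence theorem of \citet{WLBYW-2025} into a description of all equilibrium outcomes of Lipschitz feedback controls.
Under their solvability condition, the perfect equilibrium is unique, and the other outcomes allowed by their definition differ from it only by a deterministic delay.
In the two settings of Theorem \ref{thm:existence}, the solvability condition is also necessary for a perfect equilibrium.
Our uniqueness theorem does not cover standardized moments, for which $\psi$ is singular at the origin, or objective functions with $\gamma(T,0)=0$, such as a pure fourth-moment penalty.
Nor do we treat non-Lipschitz feedback controls, random coefficients or the uniqueness of open-loop equilibria.

\begin{thebibliography}{99}

\bibitem[Basak and Chabakauri(2010)]{BC-2010}
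Basak, S., \& Chabakauri, G. (2010). Dynamic mean-variance asset allocation. \emph{Rev. Financ. Stud.}, 23, 2970--3016.

\bibitem[Bj\"ork et al.(2017)]{BKM-2017}
Bj\"ork, T., Khapko, M., \& Murgoci, A. (2017). On time-inconsistent stochastic control in continuous time. \emph{Finance Stoch.}, 21, 331--360.

\bibitem[DiPerna and Lions(1989)]{DL-1989}
DiPerna, R. J., \& Lions, P.-L. (1989). Ordinary differential equations, transport theory and Sobolev spaces. \emph{Invent. Math.}, 98, 511--547.

\bibitem[He and Jiang(2021)]{HJ-2021}
He, X. D., \& Jiang, Z. L. (2021). On the equilibrium strategies for time-inconsistent problems in continuous time. \emph{SIAM J. Control Optim.}, 59, 3860--3886.

\bibitem[Hu et al.(2017)]{HJZ-2017}
Hu, Y., Jin, H., \& Zhou, X. Y. (2017). Time-inconsistent stochastic linear-quadratic control: Characterization and uniqueness of equilibrium. \emph{SIAM J. Control Optim.}, 55, 1261--1279.

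\bibitem[Le Bris and Lions(2008)]{LL-2008}
Le Bris, C., \& Lions, P.-L. (2008). Existence and uniqueness of solutions to Fokker-Planck type equations with irregular coefficients. \emph{Comm. Partial Differential Equations}, 33, 1272--1317.

\bibitem[Lei and Pun(2023)]{LP-2023}
Lei, Q., \& Pun, C. S. (2023). Nonlocal fully nonlinear parabolic differential equations arising in time-inconsistent problems. \emph{J. Differential Equations}, 358, 339--385.

\bibitem[Liang et al.(2024)]{LWX-2024}
Liang, Z., Wang, S., \& Xia, J. (2024). An integral equation in portfolio selection with time-inconsistent preferences. arXiv:2412.02446.

\bibitem[Lindensj\"o(2019)]{Lindensjo-2019}
Lindensj\"o, K. (2019). A regular equilibrium solves the extended HJB system. \emph{Oper. Res. Lett.}, 47, 427--432.

\bibitem[L\"u et al.(2026a)]{LMW-2026a}
L\"u, Q., Ma, B., \& Wang, H. (2026a). Global well-posedness of fully nonlinear equilibrium HJB equations. arXiv:2612.24784.

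\bibitem[L\"u et al.(2026b)]{LMW-2026b}
L\"u, Q., Ma, B., \& Wang, H. (2026b). Well-posedness of degenerate equilibrium Hamilton-Jacobi-Bellman equations. arXiv:2612.35173.

\bibitem[Musiela and Zariphopoulou(2009)]{MZ-2009}
Musiela, M., \& Zariphopoulou, T. (2009). Portfolio choice under dynamic investment performance criteria. \emph{Quant. Finance}, 9, 161--170.

\bibitem[Selten(1975)]{Selten-1975}
Selten, R. (1975). Reexamination of the perfectness concept for equilibrium points in extensive games. \emph{Internat. J. Game Theory}, 4, 25--55.

\bibitem[Strotz(1955)]{Strotz-1955}
Strotz, R. H. (1955). Myopia and inconsistency in dynamic utility maximization. \emph{Rev. Econ. Stud.}, 23, 165--180.

\bibitem[Wang(2025)]{Wang-2025}
Wang, Y. (2025). Closed-loop strong equilibria for time-inconsistent control problems with higher-order moments. arXiv:2508.10181.

\bibitem[Wang et al.(2025a)]{WLBYW-2025}
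Wang, Y., Liu, J., Bensoussan, A., Yiu, K.-F. C., \& Wei, J. (2025a). On stochastic control problems with higher-order moments. \emph{SIAM J. Control Optim.}, 63, 1560--1589. Statement numbers refer to arXiv:2412.13521.

\bibitem[Wang et al.(2025b)]{WLW-2025}
Wang, Y., Liu, J., \& Wei, J. (2025b). Equilibrium strategies for stochastic control problems with higher-order moments and applications to portfolio selection. arXiv:2504.04113.

\end{thebibliography}
\end{document}
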